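# On Dimension-Free Contraction Lemmas for Vector-Valued Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of a layer with $m$ units can be measured by giving each sample one random sign and taking a norm of the signed sum of the outputs. We determine how much a Lipschitz activation can increase this quantity. If the input is measured in $\ell_p$ and the output in $\ell_q$, the optimal factor has order $m^{(1/q-(1/p-1/2)_+)_+}$ for every non-affine activation. In particular, Talagrand's contraction lemma holds from $\ell_1$ to $\ell_2$ with an absolute constant, and from $\ell_1$ to $\ell_1$ it costs $\sqrt m$ rather than $m$. We also find the optimal order in every unconditional norm. The inequalities hold for every class and every sample, with no factor depending on the sample size.

## 1. Introduction

Many generalization bounds for deep networks remove one layer at a time. Truong (2022) proposed to do this with the complexity $\mathbb E\sup_h\|\frac1n\sum_i\varepsilon_i h(x_i)\|_p$, in which all units of a layer share the same signs. A weight matrix then costs only its operator norm, so the difficulty lies in the activation. For leaky ReLU, Truong obtains a contraction lemma in every $\ell_p$ by adding coordinatewise absolute values to the class. For odd maps, he states an $\ell_1$ lemma with no loss.

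This raises a question. Between which norms does an activation satisfy a dimension-free contraction lemma, and what does it cost in the remaining cases? We answer this up to constant factors.

### 1.1 Related Papers

The scalar contraction lemma appears in Ledoux and Talagrand (1991). Maurer (2016) extended it to Lipschitz functions of vectors, using an independent sign for every coordinate. He also showed that the version with shared signs fails in Hilbert space. Zatarain-Vera (2019) carried this counterexample to $\ell_p$ for $p>1$. Foster and Rakhlin (2019) treated $\ell_\infty$-Lipschitz losses in terms of worst-case samples. Width-dependent lower bounds for networks with bounded spectral norms appear in Golowich et al. (2018), Neyshabur et al. (2018) and Vardi et al. (2022). Our lower bound uses the same mechanism: a nonlinearity aligns orthogonal sign patterns.

Our upper bounds use the Bernoulli theorem of Bednorz and Latała (2014) and the contraction theorem of Caffarelli (2000). The latter is applied to Gaussian convolutions, as in Valdimarsson (2007). We also use the link between Gaussian width and integrated estimation error from Pathak and Zhivotovskiy (2026) and Zadik (2026). Liu and Zadik (2026) develop that approach for Bernoulli processes. Finally, we borrow a coupling from Marton (1996), and we bound correlations by mutual information as in Xu and Raginsky (2017).

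### 1.2 Contributions

- We find the optimal order of the contraction constant for all pairs of $\ell_p$ norms and all non-affine Lipschitz activations (Theorem 2).
- For ReLU, we find it for all pairs of unconditional norms. For activations that vary across units and samples, we find it for each unconditional norm (Theorem 4).
- Both results follow from an inequality for the summands of a random series whose signed sums lie in a fixed set (Theorem 6).
- For losses that are sums over $m$ outputs, we reduce the factor in the generalization bound from $m$ to the optimal $\sqrt m$. This is impossible for general $\ell_1$-Lipschitz losses (Proposition 8 and Corollary 10).

### 1.3 Other Notations

The letters $C,c$ denote positive absolute constants, and $t_+=\max(t,0)$. The vector $\varepsilon$ is uniform on $\{\pm1\}^n$, and $Z$ is standard Gaussian in $\mathbb R^n$. On $\mathbb R^n$, the Euclidean norm is $|\cdot|$, and $1_Sx$ is $x$ with its coordinates outside $S$ set to zero. The coordinatewise product is $\odot$.

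A norm $\|\cdot\|_E$ on $\mathbb R^m$ is *unconditional* if it is invariant under sign changes of the coordinates. Its dual norm is $\|\cdot\|_{E^*}$. For a sample $x_1,\dots,x_n$ and a class $\mathcal H$ of $\mathbb R^m$-valued functions, put
$$\mathcal R_E(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big\|\frac1n\sum_{i=1}^n\varepsilon_ih(x_i)\Big\|_E .$$
We write $\mathcal R_p$ when $E=\ell_p^m$.

For $K\subset\mathbb R^n$, let $b(K)=\mathbb E\sup_{x\in K}\langle\varepsilon,x\rangle$ and $g(K)=\mathbb E\sup_{x\in K}\langle Z,x\rangle$. For a random vector $X$ in $\mathbb R^n$, let
$$\beta(X)=\sup\mathbb E\langle\varepsilon,X\rangle ,$$
where the supremum is over all couplings of $X$ with $\varepsilon$.

## 2. Optimal Contraction Lemmas in High Dimensional Vector Spaces

An *activation* is a Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. It acts on vectors coordinatewise. Our starting point is the scalar result.

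**Lemma 1** (Ledoux and Talagrand, 1991, Theorem 4.12). *For a $\mu$-Lipschitz activation $\psi$ and a bounded set $K\subset\mathbb R^n$,*
$$\mathbb E\sup_{x\in K}|\langle\varepsilon,\psi(x)\rangle|\le2\mu\,\mathbb E\sup_{x\in K}|\langle\varepsilon,x\rangle| .$$

Applying it to the set of all coordinates of all members of $\mathcal H$ gives
$$\mathcal R_q(\psi\circ\mathcal H)\le 2\mu\, m^{1/q}\,\mathcal R_\infty(\mathcal H)\le 2\mu\, m^{1/q}\,\mathcal R_p(\mathcal H).\tag{1}$$

Let $\Gamma_{E,F}(\psi)$ be the least $\Gamma$ such that $\mathcal R_F(\psi\circ\mathcal H)\le\Gamma\,\mathcal R_E(\mathcal H)$ for all $n$, all samples and all classes. Let $\alpha(\psi)=\frac12\sup|\psi'(u)-\psi'(u')|$, where the supremum is over points of differentiability. This number is positive unless $\psi$ is affine. It equals $1/2$ for ReLU and for $\tanh$.

**Theorem 2.** *Let $\psi$ be a $\mu$-Lipschitz activation, let $1\le p,q\le\infty$, and put $1/r=(1/p-1/2)_+$. Then*
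$$\alpha(\psi)\,m^{(1/q-1/r)_+}\le\Gamma_{\ell_p^m,\ell_q^m}(\psi)\le C\mu\,m^{(1/q-1/r)_+}.$$
*Thus a non-affine activation has a dimension-free contraction lemma exactly when $q\ge r$. In particular,*
$$\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_i\varepsilon_i\psi(h(x_i))\Big\|_2\le C\mu\,\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_i\varepsilon_ih(x_i)\Big\|_1 .\tag{2}$$

For other norms, the answer is the following quantity.

**Definition 3.** For unconditional norms $E,F$ on $\mathbb R^m$, put
$$[z]_E=\max_{\|\lambda\|_2\le1}\|\lambda\odot z\|_E,\qquad \Lambda(E,F)=\max_{z\ne0}\frac{\|z\|_F}{[z]_E}.$$

So $\Lambda(E,F)$ is the largest $F$-norm of the vector of semi-axes of an axis-parallel ellipsoid inside the unit ball of $E$. We have $1\le\Lambda(E,E)\le\sqrt m$. Hölder's inequality gives $[z]_{\ell_p}=\|z\|_r$, and hence $\Lambda(\ell_p^m,\ell_q^m)=m^{(1/q-1/r)_+}$.

**Theorem 4.** *Let $E,F$ be unconditional norms on $\mathbb R^m$.*

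*(a) Every activation satisfies $\Gamma_{E,F}(\psi)\ge\alpha(\psi)\Lambda(E,F)$.*

*(b) If $\psi$ is $\mu$-Lipschitz and positively homogeneous, then $\Gamma_{E,F}(\psi)\le C\mu\,\Lambda(E,F)$.*

*(c) Let $\psi_{ij}$ be arbitrary $\mu$-Lipschitz activations, and put $\psi_i(z)=(\psi_{ij}(z_j))_{j\le m}$. Then*
$$\mathbb E\sup_{h\in\mathcal H}\Big\|\frac1n\sum_i\varepsilon_i\psi_i(h(x_i))\Big\|_E\le C\mu\Big(\Lambda(E,E)+\sqrt{\log m}\Big)\mathcal R_E(\mathcal H).$$
*For every $E$, this factor is optimal up to an absolute constant.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Remark 5.**

- Part (b) covers ReLU, leaky ReLU and the absolute value. Adding absolute values to a class therefore multiplies $\mathcal R_p$ by a factor of order $m^{\min(1/2,1/p)}$ in the worst case.
- If $\psi(0)\ne0$, as for the sigmoid, apply Theorem 2 to $\psi-\psi(0)$ and add $|\psi(0)|m^{1/q}/\sqrt n$.

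The main step is the next theorem. It is an analogue of the theorem of Orlicz (1933) that the terms of an unconditionally convergent series in $L_1$ have square-summable norms.

**Theorem 6.** *Let $X_1,\dots,X_m\in\mathbb R^n$ and $\lambda\in[0,1]^m$ be random, with finitely many values and any joint law. Suppose that $\|\lambda\|_2\le1$, and that a fixed bounded set $K$ contains $\sum_js_jX_j$ for all $s\in\{\pm1\}^m$. Given $(X_1,\dots,X_m,\lambda)$, let $X^*$ equal $X_j/\lambda_j$ with probability $\lambda_j^2$, and $0$ with the remaining probability. Then*
$$\beta(X^*)+(\mathbb E|X^*|^2)^{1/2}\le C\,b(K).$$

For equal weights, this says that a randomly chosen summand is $\sqrt m$ times less complex than $K$. Convexity alone shows only that it is no more complex than $K$.

To prove it, we observe a random combination $\sum_ja_jX_j$ in Gaussian noise and transport the observation optimally to a standard Gaussian. The Jacobian of the transport map is small only on a subspace whose dimension is controlled by the mutual information. Integration by parts in $a$ shows that this one subspace nearly contains all the $X_j$. We then repeat at smaller noise levels. The details are in Appendices C–F.

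We also need a scalar contraction lemma in which the activation may depend on the signs. It is proved in Appendix G.

**Lemma 7.** *Let $(\varepsilon,X,\phi)$ take finitely many values and have any joint law, with $\varepsilon$ uniform. Here $\phi=(\phi_1,\dots,\phi_n)$ is a tuple of $1$-Lipschitz activations. Give the possible values of $\phi$ positive weights $\pi(\phi)$ of total at most $1$. Then*
$$\mathbb E\sum_i\varepsilon_i\phi_i(X_i)\le\beta(X)+6(\mathbb E|X|^2)^{1/2}+4\,\mathbb E\Big[|X|\sqrt{\log(1/\pi(\phi))}\Big].$$

The coordinatewise structure cannot be dropped from our theorems (see Appendix H).

**Proposition 8.** *For $m\ge8$ there are a sample, a class $\mathcal H$ and maps $\phi_i:\mathbb R^m\to\mathbb R$, each $1$-Lipschitz for the $\ell_1$ norm and vanishing at $0$, such that*
$$\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\varepsilon_i\phi_i(h(x_i))\ge c\,m\,\mathcal R_1(\mathcal H)>0 .$$

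## 3. Rademacher Complexity Bounds for Deep Neural Networks

Let $\|W\|_{s\to p}$ denote the operator norm from $\ell_s$ to $\ell_p$.

**Corollary 9.** *Let $\psi,p,q,r$ be as in Theorem 2. Let $\mathcal G$ be a class of $\mathbb R^d$-valued functions, and let $\mathcal V$ be a set of $m\times d$ matrices with $\|W\|_{s\to p}\le B$. Then*
$$\mathcal R_q\big(\{\psi(Wf):W\in\mathcal V,\ f\in\mathcal G\}\big)\le C\mu B\,m^{(1/q-1/r)_+}\,\mathcal R_s(\mathcal G).\tag{3}$$
*In particular, let $\mathcal F$ consist of networks $x\mapsto\psi_L(W_L\cdots\psi_1(W_1x))$ of any given widths, where $\psi_l$ is a fixed $\mu_l$-Lipschitz activation and $\|W_l\|_{2\to1}\le B_l$. Then*
$$\mathcal R_2(\mathcal F)\le\frac{\max_i\|x_i\|_2}{\sqrt n}\prod_{l=1}^L(C\mu_lB_l).\tag{4}$$

*Proof.* Apply Theorem 2 and then take $W$ outside the signed sum. This gives (3). For (4), iterate (3) with $p=1$ and $q=s=2$, and use $\mathbb E\|\sum_i\varepsilon_ix_i\|_2\le\sqrt n\max_i\|x_i\|_2$. ∎

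When $s=p$ and $\psi$ is not affine, the identity matrix shows that the power of $m$ in (3) is optimal.

## 4. Generalization Bounds for Separable Losses

Call a loss *separable* if $\ell(z,y)=\sum_{j\le m}\ell_j(z_j,y)$. Examples are the $\ell_1$ regression loss and sums of one-versus-all margin losses.

**Corollary 10.** *Suppose that each $\ell_j(\cdot,y)$ is $\mu$-Lipschitz and that $\ell(h(x),y)\in[0,1]$ for $h\in\mathcal H$. With probability at least $1-\delta$ over an i.i.d. sample, every $h\in\mathcal H$ satisfies*
$$\mathbb E\,\ell(h(x),y)\le\frac1n\sum_i\ell(h(x_i),y_i)+C\mu\sqrt m\,\mathcal R_1(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2n}} .$$

*Proof.* The standard bound (see Maurer, 2016, Theorem 1) has this form with middle term $\frac2n\mathbb E_\varepsilon\sup_h\sum_i\varepsilon_i\ell(h(x_i),y_i)$. Subtracting $\ell(0,y_i)$ from the $i$-th loss does not change that expectation. Now apply Theorem 4(c) with $E=\ell_1^m$ and $\psi_{ij}(t)=\ell_j(t,y_i)-\ell_j(0,y_i)$. ∎

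The factor $\sqrt m$ in this contraction step is optimal already for $\ell(z,y)=\|z\|_1$. To see this, take $\psi=|\cdot|$ and $d=m^{-1/2}(1,\dots,1)$ in Appendix B.

## 5. Comparison with Earlier Bounds

To our knowledge, (1) was the best available bound for arbitrary classes. The orders in $m$ compare as follows.

| Input and output norms | Bound (1) | Optimal order |
|---|---|---|
| $\ell_1\to\ell_2$ | $\sqrt m$ | $1$ |
| $\ell_p\to\ell_r$, $1<p<2$ | $m^{1/p-1/2}$ | $1$ |
| $\ell_p\to\ell_p$, $1\le p<2$ | $m^{1/p}$ | $\sqrt m$ |
| $\ell_p\to\ell_q$, $p\ge2$ | $m^{1/q}$ | $m^{1/q}$ |

In Corollary 10, contracting each coordinate separately gives $m$ in place of $\sqrt m$. The inequalities of Maurer (2016) and of Foster and Rakhlin (2019) use Lipschitz constants of the loss and not its separability. The maps in Proposition 8 satisfy the same Lipschitz bounds as the $\ell_1$ loss in every $\ell_p$ norm. Those inequalities therefore cannot give a factor below order $m$ in terms of $\mathcal R_1$.

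Two statements in Truong (2022) need a width factor.

- The $\ell_1$ lemma for odd maps fails for $\tanh$ once $m\ge5$. Closing a class under coordinate sign changes leaves $\mathcal R_1$ unchanged, while $\Gamma_{\ell_1^m,\ell_1^m}(\tanh)\ge\sqrt m/2$.
- For $p<\infty$, the lemma on ReLU dense layers needs the factor $m^{\min(1/2,1/p)}$.

For ReLU, (4) is weaker than the Frobenius bound of Golowich et al. (2018), since the Frobenius norm is at most $\|W\|_{2\to1}$. For general activations, Vardi et al. (2022) and Magen and Shamir (2023) prove Frobenius bounds with powers of $\log n$. Bound (4) has no logarithms but uses a larger norm. The constant $C$ from our proof is large, and we make no claim about numerical non-vacuity.

## References

- W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.* 180, 2014.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
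- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
- S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954, 2022.
- D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.
- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
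- K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6, 1996.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
- B. Neyshabur, Z. Li, S. Bhojanapalli, Y. LeCun and N. Srebro. Towards understanding the role of over-parametrization in generalization of neural networks. arXiv:1805.12076, 2018.
- W. Orlicz. Über unbedingte Konvergenz in Funktionenräumen (I). *Studia Math.* 4, 1933.
- R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
- L. V. Truong. On Rademacher complexity-based generalization bounds for deep learning. arXiv:2208.04284, 2022.
- S. Valdimarsson. On the Hessian of the optimal transport potential. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 6, 2007.
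- G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
- O. Zatarain-Vera. A vector-contraction inequality for Rademacher complexities using $p$-stable variables. arXiv:1912.10136, 2019.

## Appendix A. Proof of the Upper Bounds in Theorems 2 and 4

Take $\mu=1$. By keeping one near-maximizer for each sign vector, we may assume that $\mathcal H$ is finite. For each $\varepsilon$, choose $h$ attaining the supremum to be bounded, and put
$$t_j=\big(h_j(x_i)\big)_{i\le n}\in\mathbb R^n,\qquad z_j=\sum_i\varepsilon_i\psi_{ij}\big(h_j(x_i)\big),\qquad R=n\,\mathcal R_E(\mathcal H).$$
For each fixed $h$, Khintchine's inequality $|t|\le\sqrt2\,\mathbb E|\langle\varepsilon,t\rangle|$, unconditionality and Jensen's inequality give
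$$\big\|(|t_j|)_{j\le m}\big\|_E\le\sqrt2\,R.\tag{5}$$

Let $\lambda\ge0$ and $v$ be $\mathbb R^m$-valued functions of $\varepsilon$ with the same support, such that $\|\lambda\|_2\le1$ and $\|v\|_{E^*}\le1$. For $j$ in the support, put $\rho_j=\lambda_j/v_j$. Let $\phi^j$ be the tuple of $1$-Lipschitz activations $x\mapsto\psi_{ij}(\rho_jx)/\rho_j$, $i\le n$. For any weights $\pi$ on these tuples as in Lemma 7, we claim that
$$\mathbb E\sum_j\lambda_jv_jz_j\le CR+4\,\mathbb E\sum_j\lambda_j|v_j|\,|t_j|\sqrt{\log(1/\pi(\phi^j))}.\tag{6}$$

Indeed, the signed sums of the vectors $X_j=v_jt_j$ lie in
$$K=\big\{(\langle u,h(x_i)\rangle)_{i\le n}:\ h\in\mathcal H,\ \|u\|_{E^*}\le1\big\},$$
and $b(K)=R$. Given $\varepsilon$, choose $j$ with probability $\lambda_j^2$, and set $X^*=t_j/\rho_j$ and $\phi=\phi^j$. With the remaining probability, set $X^*=0$ and use any of the tuples. Then $\mathbb E\sum_i\varepsilon_i\phi_i(X_i^*)$ is the left side of (6). Lemma 7 and Theorem 6 give the claim.

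**Theorem 4(b).** Choose $\lambda,v$ with $\sum_j\lambda_jv_jz_j=[z]_E$. By homogeneity, the only rescalings of $\psi$ are $\psi(x)$ and $-\psi(-x)$, so we may take $\pi=1/2$. Now (5) and (6) give $\mathbb E[z]_E\le CR$. Hence $\mathbb E\|z\|_F\le C\Lambda(E,F)R$.

**Theorem 2.** For $p\ge2$, use (1). For $p<2$ it suffices to treat $q=r$, because $\|z\|_q\le m^{(1/q-1/r)_+}\|z\|_r$. Note that $2\le r<\infty$.

For $z_j\ne0$, put $y_j=|z_j|/\|z\|_r$, and let $k_j\ge0$ be the integer with $y_j\le2^{-k_j}<2y_j$. Set
$$\lambda_j=y_j^{r/2},\qquad\rho_j=\operatorname{sign}(z_j)\,2^{-k_j},\qquad v_j=\lambda_j/\rho_j .$$
Set $\lambda_j=v_j=0$ when $z_j=0$. Then $\|\lambda\|_2\le1$. Also $|v_j|\le y_j^{r/2-1}$, and the dual exponent of $p$ is $2r/(r-2)$, so $\|v\|_{\ell_p^*}\le1$. Moreover,
$$\sum_j\lambda_jv_jz_j\ge\tfrac12\|z\|_r .$$

Give the rescaling by $\pm2^{-k}$ the weight $2^{-k-2}$, adding weights when rescalings coincide. Since $\lambda_j\le2^{-k_j}$, we have $\lambda_j\sqrt{\log(1/\pi(\phi^j))}\le2$. By (5), the last term in (6) is at most $8\sqrt2R$. Hence $\mathbb E\|z\|_r\le CR$.

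**Theorem 4(c).** Let $\tau=8\sqrt{\log(2m^3)}$ and $z'_j=z_j\mathbf 1\{|z_j|>\tau|t_j|\}$. Choose $\lambda,v$ attaining $[z']_E$, supported inside the support of $z'$, with $v_jz_j\ge0$.

Let $\mathbf e_j$ be the coordinate vectors. Round $\lambda_j$ up to a multiple of $1/m$, round $|v_j|$ up to a multiple of $\|\mathbf e_j\|_E/m$, and then halve both vectors. The norm constraints still hold, because $\|\mathbf e_j\|_E\|\mathbf e_j\|_{E^*}=1$. The new sum $S=\sum_j\lambda_jv_jz_j$ is at least $[z']_E/4$.

The pair $(j,\rho_j)$ now has at most $2m^3$ possible values, so take $\pi=1/(2m^3)$. On the support we have $|t_j|\le|z_j|/\tau$. Thus (6) gives $\mathbb ES\le CR+\frac12\mathbb ES$, and so $\mathbb E[z']_E\le CR$. By (5),
$$\mathbb E\|z\|_E\le\Lambda(E,E)\,\mathbb E[z']_E+\sqrt2\,\tau R\le C\big(\Lambda(E,E)+\sqrt{\log m}\big)R .\qquad∎$$

## Appendix B. Proof of the Lower Bounds in Theorems 2 and 4

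Choose $d\in\mathbb R^m$ with $[d]_E=1$ and $\|d\|_F=\Lambda(E,F)$. Let $u_{+1},u_{-1}$ be points where $\psi$ is differentiable. Take $n=N2^m$ distinct sample points, and attach to them vectors $s^i\in\{\pm1\}^m$ so that each sign pattern occurs $N$ times. Put $o_i=(u_{s^i_j})_{j\le m}$, and let $\mathcal H$ consist of the functions
$$h_y(x_i)=o_i+\delta\,y_i\,d\odot s^i,\qquad y\in\{\pm1\}^n .$$

Bessel's inequality gives $\|\frac1n\sum_i\varepsilon_iy_is^i\|_2\le1$. Hence $\mathcal R_E(\mathcal H)\le\delta+O(N^{-1/2})$. On the other hand, the choice $y=\varepsilon$ gives
$$\frac1n\sum_i\varepsilon_i\psi(h_\varepsilon(x_i))=\frac1n\sum_i\varepsilon_i\psi(o_i)+\delta\,\frac{\psi'(u_{+1})-\psi'(u_{-1})}2\,d+o(\delta),$$
where $o(\delta)$ is uniform in $N$ and $\varepsilon$. The first term on the right has expected norm $O(N^{-1/2})$. Let $N\to\infty$, then $\delta\to0$, and optimize over $u_{\pm1}$. This proves Theorem 4(a), and with it the lower bound in Theorem 2.

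For Theorem 4(c), the choice $\psi=|\cdot|$ shows that the factor is at least $\Lambda(E,E)$. Next let $m\ge2$ and $n=\lfloor\log_2m\rfloor$. Let $\mathcal H$ consist of the constant functions $\mathbf e_j/\|\mathbf e_j\|_E$, so that $\mathcal R_E(\mathcal H)\le n^{-1/2}$. Take $\psi_{ij}(t)=s_{ij}t$, where the columns of the sign matrix $(s_{ij})$ exhaust $\{\pm1\}^n$. The left side in (c) then equals $1$, so the factor is also at least $\sqrt{\lfloor\log_2m\rfloor}$. ∎

## Appendix C. Proof of Theorem 6

For a bounded random vector $X$, let $\mathcal I(X)=I(X;X+Z)$. Here $I$ is mutual information in nats, and $Z$ is independent of everything else. Let $\mathcal I(X\mid U)=I(X;X+Z\mid U)$. This is the average of $\mathcal I$ over the conditional laws of $X$, and it is at most $\mathcal I(X)$.

We use four known results.

**(T1)** (Bednorz and Latała, 2014.) Every bounded $K\subset\mathbb R^n$ satisfies $K\subset K_1+K_2$, where $\sup_{x\in K_1}\|x\|_1\le Cb(K)$ and $g(K_2)\le Cb(K)$.

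**(T2)** (Brenier, 1991; McCann, 1997; Caffarelli, 2000; see also Chewi and Pooladian, 2022, Theorem 1.) Let $Y$ have a finite second moment and a smooth positive density $f$ with $-\nabla^2\log f\preceq\mathrm{Id}$. There is a unique gradient $T$ of a convex function such that $T(Y)$ is standard Gaussian. It is $1$-Lipschitz. If $\varphi$ is the Gaussian density, then $f=\varphi(T)\det\nabla T$ almost everywhere.

**(T3)** (Guo et al., 2005.) The function $\operatorname{mmse}(s)=\mathbb E|X-\mathbb E[X\mid sX+Z]|^2$ is nonincreasing, and $\mathcal I(\tau X)=\int_0^\tau s\operatorname{mmse}(s)\,ds$. Consequently $\operatorname{mmse}(1)\le2\mathcal I(X)$, and $\mathcal I(X)\le\mathcal I(\tau X)\le\tau^2\mathcal I(X)$ for $\tau\ge1$.

**(T4)** (The Donsker–Varadhan inequality.) If $B'$ is a copy of $B$ independent of $A$, then $\mathbb Ef(A,B)\le I(A;B)+\log\mathbb Ee^{f(A,B')}$.

We also need three elementary bounds. If $c_l>0$ and $\sum_lc_l^2\le1$, then
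$$\mathcal I\Big(\sum_lX_l\Big)\le\sum_l\mathcal I(X_l/c_l).\tag{7}$$
Indeed, $\sum_lX_l+Z$ can be simulated from the observations $X_l/c_l+Z_l$, and entropy is subadditive. With (T3), this gives $\mathcal I(X+X')\le2\mathcal I(X)+2\mathcal I(X')$.

The chain rule and the Gaussian maximum-entropy bound give, for any $U$ and any function $w$,
$$\mathcal I(X)\le I(X;U)+\tfrac12\mathbb E|X-w(U)|^2.\tag{8}$$
If $X$ lies in a fixed subspace of dimension $d$, the same entropy bound gives $\mathcal I(X)\le\frac d2\log(1+\mathbb E|X|^2/d)$. Hence, for every $A\ge1$,
$$\mathcal I(X)\le\frac d2\log A+\frac{\mathbb E|X|^2}{2A}.\tag{9}$$

For vectors $V_1,\dots,V_m$ and $a\in\mathbb R^m$, write $V_a=\sum_ja_jV_j$. The next three lemmas are proved in Appendices D–F.

**Lemma 11.** *Let $(V_j)_{j\le m}$ be a tuple of bounded random vectors, let $a$ be uniform on $[-1,1]^m$, and let the tuple, $a$ and $Z$ be independent. Fix $\sigma>0$, and put*
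$$Y=V_a/\sigma+Z,\qquad J=\mathcal I(V_a/\sigma),\qquad e=\sum_j\mathbb E|V_j|^2 .$$
*There is an orthogonal projection $P=P(Y)$ with $\mathbb E\operatorname{rank}P\le\frac32J$ such that, for all $\theta\in(0,1)$,*
$$\sum_j\mathbb E|V_j-PV_j|^2\le\theta e+32\,\theta^{-3}\sigma^2J .$$

**Lemma 12.** *Let $D$ be a bounded random vector and $B\subset\{1,\dots,n\}$ a random set, with any joint law. For every integer $Q\ge1$,*
$$\mathcal I(1_{B^c}D)\le4\,\mathcal I(D)+Q^{-1}\,\mathbb E|1_{B^c}D|^2+3Q\,\mathbb E\#B+1 .$$

**Lemma 13.** *If $X$ takes values in a compact convex set $K_2$, then $\int_0^\infty\mathcal I(X/\sigma)\,d\sigma\le2g(K_2)$.*

**Step 1: Scales.** Replace $K$ by the finite symmetric set of all possible signed sums. If $b(K)=0$, all the $X_j$ vanish. Otherwise normalize $b(K)=1$. Khintchine's inequality gives $|x|^2\le2$ on $K$. Averaging over signs gives $\sum_j|X_j|^2\le2$, and so $\mathbb E|X^*|^2\le2$.

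Split each point of $K$ according to (T1), and let $K_2$ be the convex hull of the second parts. For $a\in[-1,1]^m$, the vector $X_a$ is the average of $X_s$ over independent signs $s_j$ with means $a_j$. Averaging the splittings gives
$$X_a=X_a'+X_a'',\qquad\|X_a'\|_1\le C,\qquad X_a''\in K_2,\qquad g(K_2)\le C .$$

With $a$ uniform on the cube and independent of $(X_j)$, define
$$\nu(\sigma)=1+\mathcal I(X_a''/\sigma)+\mathbb E\sum_i\min\{1,(X_a')_i^2/\sigma^2\}.$$
This function is nonincreasing. Lemma 13 and the identity $\int_0^\infty\min\{1,t^2/\sigma^2\}\,d\sigma=2|t|$ give $\int_0^1\nu\le C$.

Fix $L=2^{14}$ and $Q=L^5$. Put $\sigma_k=L^{-k}$ and $\nu_k=\nu(\sigma_k)$. Then
$$\sum_{k\ge0}\sigma_k\nu_k\le2\int_0^1\nu\le C.\tag{10}$$

Define the sets of large coordinates and of frequently large coordinates by
$$B_k(a)=\{i:|(X_a')_i|>\sigma_k\},\qquad S_k=\{i:\mathbb P_a(i\in B_k(a))>Q^{-2}\}.$$
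The sets $S_k$ are functions of $(X_j)$ and increase with $k$. We have $\mathbb E\#B_k(a)\le\nu_k$ and $\mathbb E\#S_k\le Q^2\nu_k$.

**Step 2: Successive projections.** Let $(a^k,Z^k)_{k\ge0}$ be fresh independent copies of $(a,Z)$. Starting from $X_j^0=X_j$, define
$$V_j^k=1_{S_k^c}X_j^k,\qquad Y_k=V^k_{a^k}/\sigma_k+Z^k,\qquad X_j^{k+1}=V_j^k-P_kV_j^k .$$
Here $P_k$ is the projection from Lemma 11, applied at scale $\sigma_k$ to the conditional law of $(V_j^k)_j$ given $U_k=(Y_0,\dots,Y_{k-1})$. It is a measurable function of $U_{k+1}$, because the map in (T2) depends continuously on the law of $Y$, by uniqueness and the Arzelà–Ascoli theorem.

The vectors $X_j^k$ and $V_j^k$ have norm at most $|X_j|$, and
$$X_j=X_j^k+\sum_{l<k}\big(1_{S_l}X_j^l+P_lV_j^l\big).\tag{11}$$

Put $e_k=\sum_j\mathbb E|X_j^k|^2$ and $J_k=\mathcal I(V^k_{a^k}/\sigma_k\mid U_k)$. Both are finite. Averaging Lemma 11 over $U_k$, with $\theta=1/(2L)$, gives
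$$\mathbb E\operatorname{rank}P_k\le\tfrac32J_k,\qquad\frac{e_{k+1}}{\sigma_{k+1}}\le\frac12\,\frac{e_k}{\sigma_k}+256L^4\sigma_kJ_k.\tag{12}$$

**Step 3: Bounding $J_k$.** Write $a=a^k$ and $B=S_k\cup B_k(a)$, and put
$$D=X_a''+1_{B_k(a)^c}X_a'-\sum_{l<k}P_lV_a^l .$$
By (11), $V_a^k=D$ outside $B$. Therefore
$$V_a^k=1_{B^c}D+1_{B_k(a)\setminus S_k}V_a^k .$$

The first term has second moment at most $e_k$. The second has second moment at most $e_k/Q$. To see this, apply Cauchy–Schwarz in $a$ to each coordinate $i\notin S_k$, using $\mathbb P_a(i\in B_k(a))\le Q^{-2}$ and $\mathbb E_a(\sum_ja_jv_j)^4\le(\sum_jv_j^2)^2$.

Applying (7), (8) and Lemma 12 conditionally on $U_k$ now gives
$$J_k\le8\,\mathcal I(D/\sigma_k\mid U_k)+\frac{3e_k}{Q\sigma_k^2}+14Q^3\nu_k .$$

Next apply (7) to $D/\sigma_k$. Give its first two terms weight $1/2$ each, and give the term with index $l$ weight $2^{l-k}$. The first two terms contribute at most $4\nu_k$ in total. Given $U_k$, the term with index $l$ lies in the known range of $P_l$. Use (9) with $A=Q(2L)^{2(k-l)}\le L^{9(k-l)}$ to get
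$$\mathcal I\big(2^{k-l}P_lV_a^l/\sigma_k\bigm| U_k\big)\le7(k-l)(\log L)J_l+\frac{e_l}{2Q\sigma_l^2}.$$
Altogether,
$$J_k\le56\log L\sum_{l<k}(k-l)J_l+\frac4Q\sum_{l\le k}\frac{e_l}{\sigma_l^2}+46Q^3\nu_k.\tag{13}$$

**Step 4: Summing over scales.** Fix $N$, and put $\mathcal J=\sum_{k\le N}\sigma_kJ_k$ and $\mathcal E=\sum_{k\le N}e_k/\sigma_k$. Since $e_0\le2$, (12) gives
$$\mathcal E\le4+512L^4\mathcal J .$$
Multiply (13) by $\sigma_k$ and sum. Using (10), $\sum_{d\ge1}dL^{-d}\le4/L$ and $\sum_{k\ge l}\sigma_k\le2\sigma_l$, we get
$$\mathcal J\le\frac{224\log L}{L}\,\mathcal J+\frac8Q\,\mathcal E+C\le\frac{224\log L+4096}{L}\,\mathcal J+C .$$
The coefficient of $\mathcal J$ on the right is less than $1/2$. Letting $N\to\infty$, we conclude that
$$\sum_k\sigma_kJ_k\le C,\qquad\sum_k e_k/\sigma_k\le C.\tag{14}$$

**Step 5: Correlation with the signs.** Fix any coupling of $\varepsilon$ with $X^*$. Realize it on the same space as $(X_j)$, $\lambda$ and the sampled index, all independently of $(a^k,Z^k)_k$.

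For any family $(W_j)$ constructed above, let $W^*$ be $W_j/\lambda_j$ at the sampled index, or $0$ if no index was sampled. Then $\mathbb E|W^*|^2\le\sum_j\mathbb E|W_j|^2$. By (11), Cauchy–Schwarz and $e_k\to0$,
$$\mathbb E\langle\varepsilon,X^*\rangle\le\sum_k\sqrt{e_k}\Big(\sqrt{\mathbb E\#S_k}+\sqrt{\mathbb E|P_k\varepsilon|^2}\Big).\tag{15}$$

The chain rule and data processing give $I(\varepsilon;U_{k+1})\le\sum_{l\le k}J_l$. For a fixed projection $P$,
$$\mathbb Ee^{|P\varepsilon|^2/4}=\mathbb Ee^{\langle\varepsilon,PZ\rangle/\sqrt2}\le\mathbb Ee^{|PZ|^2/4}\le e^{\operatorname{rank}P/2}.$$
So (T4), applied to $\frac14|P_k\varepsilon|^2-\frac12\operatorname{rank}P_k$, yields
$$\mathbb E|P_k\varepsilon|^2\le4\sum_{l\le k}J_l+2\,\mathbb E\operatorname{rank}P_k\le7\sum_{l\le k}J_l .$$

By (10) and (14), it follows that $\sum_k\sigma_k(\mathbb E\#S_k+\mathbb E|P_k\varepsilon|^2)\le C$. Cauchy–Schwarz over $k$ and (14) now bound the right side of (15) by $C$. ∎

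## Appendix D. Proof of Lemma 11

By scaling, take $\sigma=1$. The density $f$ of $Y$ satisfies
$$-\nabla^2\log f(y)=\mathrm{Id}-\operatorname{Cov}(V_a\mid Y=y)\preceq\mathrm{Id}.$$
Let $T$ be the map from (T2), and put $H=\nabla T(Y)$. Almost surely, $H$ is symmetric and $0\preceq H\preceq\mathrm{Id}$.

Take expected logarithms in $f(Y)=\varphi(T(Y))\det H$. Writing $\mathrm h$ for differential entropy, we get
$$-\mathbb E\log\det H=\mathrm h(Y)-\mathrm h(Z)=J .$$
Let $P$ project onto the eigenvectors of $H$ with eigenvalue below $1/2$. Then $\mathbb E\operatorname{rank}P\le J/\log2\le\frac32J$, and
$$|V_j-PV_j|^2\le\min\big\{|V_j|^2,\ 2\langle V_j,HV_j\rangle\big\}.\tag{16}$$

The map $\bar T(x)=\mathbb E\,T(x+Z)$ is smooth, with $\nabla\bar T(x)=\mathbb E\,\nabla T(x+Z)$. Fix $(V_j)$ and all coordinates of $a$ except $a_j$. Integration by parts gives
$$\int_{-1}^1(1-a_j^2)\langle V_j,\nabla\bar T(V_a)V_j\rangle\,da_j=\int_{-1}^12a_j\langle V_j,\bar T(V_a)\rangle\,da_j .$$
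Taking expectations and summing over $j$,
$$\mathbb E\sum_j(1-a_j^2)\langle V_j,HV_j\rangle=2\,\mathbb E\langle V_a,T(Y)\rangle.\tag{17}$$

The vector $T(Y)$ is standard Gaussian, $I(V_a;T(Y))\le J$, and $\mathbb E|V_a|^2=e/3$. Apply (T4) to $\tau\langle V_a,T(Y)\rangle-\frac{\tau^2}2|V_a|^2$ and optimize over $\tau>0$. This gives $\mathbb E\langle V_a,T(Y)\rangle\le\sqrt{2Je/3}\le\sqrt{Je}$.

The event $|a_j|>1-\theta/2$ has probability $\theta/2$ and is independent of $V_j$. On this event, use the first bound in (16). Outside it we have $1-a_j^2\ge\theta/2$, so use the second bound together with (17). The result is
$$\sum_j\mathbb E|V_j-PV_j|^2\le\frac\theta2e+\frac8\theta\sqrt{Je}\le\theta e+32\,\theta^{-3}J.\qquad∎$$

## Appendix E. Proof of Lemma 12

Let $X=1_{B^c}D$. Let $Y'=D+Z'$ with fresh Gaussian noise, and put $\hat D=\mathbb E[D\mid Y']$. By (T3), $\mathbb E|D-\hat D|^2\le2\mathcal I(D)$.

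Order the coordinates by decreasing $|\hat D_i|$, breaking ties by index. Let $B'$ be the part of $B$ among the first $(Q+1)\#B$ coordinates. Given $Y'$, we can describe $B'$ by writing $\#B$ in unary and then one membership bit for each of those coordinates. This prefix code uses at most $(Q+2)\#B+1$ bits. Therefore
$$I(X;Y',B')\le\mathcal I(D)+3Q\,\mathbb E\#B+1 .$$

If $B\ne B'$, at least $Q\,\#B$ coordinates outside $B$ precede every element of $B\setminus B'$. Hence $|1_{B\setminus B'}\hat D|^2\le Q^{-1}|1_{B^c}\hat D|^2$. It follows that
$$|X-1_{(B')^c}\hat D|^2\le|D-\hat D|^2+Q^{-1}|1_{B^c}\hat D|^2\le3|D-\hat D|^2+2Q^{-1}|X|^2 .$$
Apply (8) with $U=(Y',B')$. ∎

## Appendix F. Proof of Lemma 13

This argument is from Pathak and Zhivotovskiy (2026) and Zadik (2026). For $s\ge0$, put
$$\Phi(s)=\max_{x\in K_2}\Big\{\langle Z,x-X\rangle-\frac s2|x-X|^2\Big\}.$$
Then $\Phi$ is nonnegative, convex and Lipschitz, and $\mathbb E\Phi(0)=g(K_2)$. For $s>0$, the maximizer $x_s$ is the projection of $X+Z/s$ onto $K_2$, so it is a function of $sX+Z$. Moreover, $\Phi'(s)=-\frac12|x_s-X|^2$. By (T3) and Fubini's theorem,
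$$\int_0^\infty\mathcal I(X/\sigma)\,d\sigma=\int_0^\infty\operatorname{mmse}(s)\,ds\le\mathbb E\int_0^\infty|x_s-X|^2\,ds\le2g(K_2).\qquad∎$$

## Appendix G. Proof of Lemma 7

We first use Marton's coupling to make the signs independent of $\phi$. Let $\eta_i=\mathbb E[\varepsilon_i\mid\phi,\varepsilon_1,\dots,\varepsilon_{i-1}]$. Whenever $\varepsilon_i\eta_i>0$, flip $\varepsilon_i$ with probability $|\eta_i|/(1+|\eta_i|)$, using fresh randomness. Call the result $\varepsilon'$. Each $\varepsilon_i'$ is fair given $\phi$ and the past, so $\varepsilon'$ is uniform and independent of $\phi$. Also,
$$\mathbb E\sum_i(\varepsilon_i-\varepsilon_i')\phi_i(X_i)\le2\,\mathbb E\,|\eta|\,|X|.\tag{18}$$

Let $\pi_0(\phi)$ be the probability of the value $\phi$. Bayes' rule gives $\prod_i(1+\eta_i\varepsilon_i)\le1/\pi_0(\phi)$. Given $\phi$ and the past, the mean of $(1+\eta_i\varepsilon_i)^{-1/2}$ is
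$$\tfrac12\big(\sqrt{1+\eta_i}+\sqrt{1-\eta_i}\big)\le e^{-\eta_i^2/8}.$$
Thus $e^{|\eta|^2/8}\prod_i(1+\eta_i\varepsilon_i)^{-1/2}$ has mean at most $1$ given $\phi$, and so $\mathbb E[e^{|\eta|^2/8}\mid\phi]\le\pi_0(\phi)^{-1/2}$. Therefore
$$\mathbb E\big[\sqrt{\pi(\phi)}\,e^{|\eta|^2/8}\big]\le\sum_\phi\sqrt{\pi(\phi)\pi_0(\phi)}\le1 .$$

Since $t_+\le8e^{t/8}$, the variable $\xi=(|\eta|^2-4\log(1/\pi(\phi)))_+$ has mean at most $8$. We have $|\eta|\le\sqrt\xi+2\sqrt{\log(1/\pi(\phi))}$. So the right side of (18) is at most the sum of the last two terms in the lemma.

It remains to show that $\mathbb E\sum_i\varepsilon_i'\phi_i(X_i)\le\beta(X)$. Fix $i$, and condition on $\phi$ and the other coordinates of $\varepsilon'$. Let $w$ be a conditional median of $X_i$. Let $\varepsilon_i''=\operatorname{sign}(X_i-w)$, with ties randomized so that this sign is conditionally fair. Under the conditioning,
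$$\mathbb E\,\varepsilon_i'\phi_i(X_i)=\mathbb E\,\varepsilon_i'\big(\phi_i(X_i)-\phi_i(w)\big)\le\mathbb E|X_i-w|=\mathbb E\,\varepsilon_i''X_i .$$
After replacing $\varepsilon_i'$ by $\varepsilon_i''$, the sign vector is still uniform and independent of $\phi$, and the other terms are unchanged. Doing this for $i=1,\dots,n$ gives the bound $\mathbb E\langle\varepsilon'',X\rangle\le\beta(X)$. ∎

## Appendix H. Proof of Proposition 8

Let $k=\lfloor m/8\rfloor$. The Gilbert–Varshamov bound gives a map $w:\{\pm1\}^k\to\{\pm1\}^m$ whose values are at pairwise $\ell_1$ distance at least $m/4$. Take the $n=mk$ sample points $(j,l)$ with $j\le m$ and $l\le k$.

Given $\xi_1,\dots,\xi_m\in\{\pm1\}^m$ and $y=(y_1,\dots,y_m)\in(\{\pm1\}^k)^m$, put
$$h_y(j,l)=\xi_j\odot w(y_j).$$
Let $W_y$ be the $m\times m$ matrix with rows $\xi_j\odot w(y_j)$.

If the $\xi_j$ are chosen uniformly at random, each $W_y$ has independent sign entries, so its expected spectral norm is at most $C\sqrt m$. We can therefore fix the $\xi_j$ so that at least half of all $y$ satisfy $\|W_y\|_{2\to2}\le2C\sqrt m$. Let $\mathcal H$ consist of those $h_y$ and the zero function.

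The signed sum for $h_y$ is $W_y^{\mathsf T}u$, where $u_j=\sum_l\varepsilon_{jl}$ and $\mathbb E\|u\|_2^2=n$. Since $n\ge m^2/16$,
$$0<\mathcal R_1(\mathcal H)\le\frac{\sqrt m\cdot2C\sqrt m\cdot\sqrt n}{n}\le8C .$$

Define $\phi_{jl}(0)=0$ and $\phi_{jl}(\xi_j\odot w(s))=ms_l/8$ for $s\in\{\pm1\}^k$. This map is $1$-Lipschitz for the $\ell_1$ norm where it is defined, so it extends to $\mathbb R^m$ with the same constant. With probability at least $1/2$ we have $h_\varepsilon\in\mathcal H$, and this function gives the signed average $m/8$. Otherwise the zero function gives $0$. The expected supremum is therefore at least $m/16$. ∎
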